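# Fairness After the Fact: One Private Release for Every Justifiably Fair Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** PreFair generates differentially private synthetic data from a spanning tree over the attributes, in which admissible attributes separate protected attributes from outcomes. These roles are inputs to the private computation, so every new choice of roles costs more privacy. We ask whether the roles can be chosen after the budget is spent. We give one polynomial-time release that serves all role assignments at once. Suppose there are $d$ attributes and the privacy parameter is constant. If every attribute has a role and $k$ are outcomes, the optimal additive error in tree weight is $\tilde\Theta(d^{3/2}\sqrt k)$, given enough rows. For one outcome, our bound is within a constant factor of the guarantee for known roles. If attributes may be left unlabelled, the answer changes: for one outcome and $n\gtrsim\sqrt d$ rows, the optimal error is $\tilde\Theta(\min\{d^2,\ d(nd)^{1/3}\})$. The lower bounds hold for binary data and for the scores that PreFair uses.

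## 1 Introduction

Synthetic data generated under Differential Privacy (DP) is attractive because the privacy budget is spent once and the questions can be asked later. The MST system [14] does this by privately choosing a heavy spanning tree over the attributes, measuring the marginals on its edges, and sampling from the resulting model.

Pujol, Gilad and Machanavajjhala [17] made this pipeline justifiably fair [18]. Their system, PreFair, requires every tree path from a protected attribute to an outcome to contain an admissible attribute. The three sets must be declared before the data is touched. Since each release consumes privacy, they argue that one tree should serve all outcomes together [17, §3.2]. Later tree-based systems also take the roles as input [8, 10]. Yet users often disagree about which attributes are admissible.

*In this paper, we ask how much accuracy is lost if the roles are chosen only after the private release.*

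**Example 1.** Suppose that in a census table the heaviest tree joins income directly to sex. One analyst regards education as admissible, and needs the pair (income, education) in place of that edge. A second admits only working hours, and needs (income, hours). A third predicts occupation and protects age. A tree built for one of them need not contain the pairs that the others require.

Known methods offer two ways to serve such users. Take the privacy parameter to be constant. The first way is to rerun Greedy-PreFair for each assignment. One run has error $\tilde O(d^{3/2})$, but this is multiplied by the square root of the number of assignments, of which there are exponentially many. The second way is to release all pairs. With Gaussian noise, as in Exponential-PreFair, the tree has error $\tilde O(d^2)$. With private multiplicative weights [11] on $n$ binary rows, it has error $\tilde O(d^{5/4}\sqrt n)$.

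Improving on this raises two challenges. Every pair is needed by some assignment, so none can be ignored. Moreover, when some attributes have no role, the best fair tree is NP-hard to find [17], and the exchange arguments behind Kruskal's algorithm do not apply to it.

**Our contributions.**

- We give a single release from which a fair tree and its noisy marginals can be read off for every role assignment.
- If every attribute has a role and $k$ are outcomes, its error is $\tilde O(d^{3/2}\sqrt k)$. For all other assignments, it comes equally close to the tree that Greedy-PreFair would find without noise.
- Against the true optimum with unlabelled attributes and $O(1)$ outcomes, its error is $\tilde O(\min\{d^2,d(nd)^{1/3}\})$. At $n=d^{3/2}$, for instance, this is $d^{11/6}$, while both all-pairs methods give $d^2$.
- We prove that both rates are optimal up to logarithmic factors. The lower bounds also hold under approximate DP.

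## 2 Preliminaries

**Data.** A database $D$ has at most $n$ rows over a set $V$ of $d\ge3$ attributes with finite domains. Neighboring databases differ by adding or removing a row. For a function $f$ on pairs and a set $F$ of pairs, let $f(F)=\sum_{e\in F}f(e)$. The notations $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $d$, $n$ and the inverse failure probability.

### 2.1 Rényi Differential Privacy

A mechanism is *$\rho$-private* if it satisfies $(\alpha,\alpha\rho)$-Rényi DP for all $\alpha>1$. This is the guarantee of PreFair, also called $\rho$-zCDP.

**Theorem 1 ([2, 4]).**

1. Privacy parameters add under adaptive composition and are preserved by post-processing. For databases $t$ steps apart, $\rho$ becomes $t^2\rho$.
2. Adding $\mathcal N(0,\sigma^2I)$ to a query of $\ell_2$-sensitivity 1 is $1/(2\sigma^2)$-private.
3. Let $N$ candidates have scores $w$ of sensitivity 1. Sampling one with probability proportional to $e^{w/\kappa}$ is $1/(2\kappa^2)$-private. The sample is more than $\lambda\kappa$ below the best with probability at most $Ne^{-\lambda}$.

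### 2.2 Marginals-MST

Let $M_e(D)$ be the table of counts for a pair $e$ of attributes. Both PreFair algorithms give $e$ the weight
$$w(e)=\|M_e(D)-\bar M_e\|_1 ,$$
where $\bar M_e$ is estimated from previously released 1-way marginals. We treat $\bar M_e$ as a public nonnegative table with total at most $n$. Thus $w(e)$ has sensitivity 1, and $W:=\max_e w(e)\le 2n$.

We use one result from extremal graph theory.

**Theorem 2 (Mader; see [5, Theorem 1.4.3]).** For $j\ge1$, every graph of average degree at least $4j$ has a $(j+1)$-connected subgraph.

### 2.3 Causal Fairness

A *role assignment* consists of disjoint nonempty sets $P,A,O\subseteq V$ of protected, admissible and outcome attributes. The remaining attributes are *unlabelled*. The assignment is *saturated* if none is unlabelled.

A forest is *fair* if each of its paths from $P$ to $O$ meets $A$. A distribution that is Markov compatible with a fair tree is justifiably fair [17, §3.1]. Every fair forest extends to a fair spanning tree: join one admissible vertex to each component not containing it. Since $w\ge 0$, we may work with forests. Let $\mathrm{OPT}$ be the largest weight of a fair forest.

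A forest is *greedy-feasible* if outcomes have neighbors only in $A\cup O$. Such forests are fair. Let $\mathrm{GR}$ be their largest weight, which is the value of Greedy-PreFair without noise. For saturated assignments, $\mathrm{GR}=\mathrm{OPT}$ [17, §4.2].

## 3 A Framework for Choosing Roles After the Release

### 3.1 Model for a Deferred Scheme

**Definition 1.** A *deferred scheme* consists of a private *release*, which sees $D$ but no roles, and a *decoder*, which sees only the release and a role assignment. The decoder outputs a fair forest $\hat F$. Its *error* is $\mathrm{OPT}-w(\hat F)$.

Decoding is post-processing, so it can be repeated without further privacy loss.

### 3.2 Problem Definition and Lower Bounds

**Definition 2.** Let $\mathcal E(d,k,n,\rho)$ be the infimum, over $\rho$-private deferred schemes, of the worst-case expected error over databases and role assignments with $|O|\le k$. Define $\mathcal E_{\rm sat}$ in the same way for saturated assignments.

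**Proposition 1.** There are constants $c,C>0$ such that the following holds for $d\ge C$, $1\le k\le d$ and $0<\varepsilon\le1$. Consider a deferred scheme that is $\varepsilon^2$-private, or is $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon/d$.

1. If $n\ge Ck\sqrt d/\varepsilon$, then some binary database and some saturated assignment with $|O|\le k$ give expected error at least $c\,d^{3/2}\sqrt k/\varepsilon$.
2. If $n\ge C\sqrt d/\varepsilon$, then some binary database and some assignment with $|O|=1$ give expected error at least $c\min\{d^2/\varepsilon,\ d(nd/\varepsilon^2)^{1/3}\}$.

*Proof sketch.* There are $\Omega(d)$ protected attributes, called clients, and each is tied to $J$ pairs of hubs. Assignment $t$ makes the $t$-th pair admissible, so a good tree reveals which hub of that pair each client prefers. A scheme that serves all $J$ assignments reveals $\Omega(dJ)$ signs. This forces an error of order $R=\sqrt{dJ}/\varepsilon$ per client.

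The clients must be kept away from the other hubs. For part 1 we declare those hubs to be outcomes, so $J\approx k$. For part 2 we leave them unlabelled and tie them strongly to the single outcome. A hub that serves a client must then give up that tie. Each hub is useful to only $O(J)$ clients, so ties of strength $JR$ suffice. Setting $JR\approx n$ gives $R\approx(nd/\varepsilon^2)^{1/3}$. The full proof is in Appendix A.1. ∎

## 4 Computing Every Fair Marginals-MST from One Release

### 4.1 The Release

Kruskal's algorithm discards a pair once a path joins its endpoints. We wait until there are $j$ disjoint paths. Call a pair $uv\notin H$ *$j$-open* in a graph $H$ if $H$ has fewer than $j$ internally vertex-disjoint paths from $u$ to $v$.

> **Algorithm 1: Release$(D,\rho)$**
>
> 1. For $i=1,\dots,I=\lceil\log_2 2d\rceil$:
>    - Set $j=2^i$, $\rho_i=\dfrac{\rho}{3i(i+1)}$, $\kappa_i=\sqrt{jd/\rho_i}$ and $H_i=\emptyset$.
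>    - While $H_i$ has a $j$-open pair, add one such pair $e$ to $H_i$, chosen with probability proportional to $\exp(w(e)/\kappa_i)$.
> 2. For every pair $e=uv$, define $\sigma_e$ by
> $$\frac1{\sigma_e^{2}}=\sum_{i=1}^I\frac{\rho_i}{|H_i|}\left(\mathbf 1[e\in H_i]+\frac{\deg_{H_i}u+\deg_{H_i}v}{2(d-1)}\right).$$
> 3. For every pair $e$, output $\sigma_e$, $\ \tilde w(e)=w(e)+\mathcal N(0,\sigma_e^2)$ and $\tilde M_e=M_e(D)+\mathcal N(0,\sigma_e^2 \mathrm{Id})$.

Fix a failure probability $\beta\in(0,1)$ and let $\lambda=\ln(d^5/\beta)$.

**Proposition 2.** Algorithm 1 is $\rho$-private, and $|H_i|<2^{i+1}d$ for every $i$. With probability at least $1-\beta$, both of the following hold.

- **(G1)** For every $i$ and every $e\notin H_i$, the endpoints of $e$ are joined by $2^i$ internally disjoint paths in $H_i$, all of whose edges have weight at least $w(e)-\lambda\kappa_i$.
- **(G2)** $|\tilde w(e)-w(e)|\le\lambda\sigma_e$ for every $e$.

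We call this the *good event*. It does not mention the roles. The guarantees below therefore hold for all assignments simultaneously, including those chosen after inspecting the release.

Both of our decoders maximize $\hat w=\tilde w-2\lambda\sigma$ over a class of forests. By (G2), the maximizer $\hat F$ and any forest $F$ in the class satisfy
$$w(\hat F)-\lambda\sigma(\hat F)\ \ge\ \hat w(\hat F)\ \ge\ \hat w(F)\ \ge\ w(F)-3\lambda\sigma(F).\tag{1}$$
It therefore suffices to exhibit a heavy forest whose edges were measured accurately.

### 4.2 Exponential Decoder

The *exponential decoder* maximizes $\hat w$ over all fair forests. Its analysis rests on a sparsification lemma: one graph with $O(jd)$ edges contains a nearly optimal fair forest for every assignment with few outcomes.

**Lemma 1.** Assume (G1). Let $|O|=k$ and $j=2^i\ge2k$. Then $H_i$ contains a fair forest of weight at least
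$$\mathrm{OPT}-\frac{4\ln j+1}{j}\,\mathrm{OPT}-(k-1)W-\lambda\kappa_i d .$$

The proof detaches a few random vertices from the optimal tree. Each subtree whose parent edge is missing from $H_i$ is then hung on one of them. The new components contain no outcome, so they cannot violate fairness.

**Proposition 3.** On the good event, for every assignment with $k$ outcomes, the exponential decoder satisfies
$$\mathrm{OPT}-w(\hat F)+\lambda\sigma(\hat F)=\tilde O\!\left(\min\left\{\frac{d^2}{\sqrt\rho},\ \ d^{3/2}\sqrt{\frac k\rho}+d\Big(\frac{\mathrm{OPT}}\rho\Big)^{1/3}+(k-1)W\right\}\right).$$

### 4.3 Greedy Decoder

The *greedy decoder* maximizes $\hat w$ over greedy-feasible forests. Its analysis needs the degree term in Algorithm 1.

**Example 2.** Take one outcome $o$ and about $d/(j+1)$ groups, each with one admissible attribute $a$ and $j$ protected attributes $x$. The pairs $ox$ and $xa$ are heavy, the pair $oa$ is somewhat lighter, and all other pairs have weight 0. No pair $oa$ is selected at level $j$, yet the best fair tree uses all of them. Noise of order $d$ on each would sum to about $d^2/j$. However, $o$ has large degree in the selected graph, so Algorithm 1 measures these pairs more accurately.

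The next lemma shows that this always happens.

**Lemma 2.** Assume (G1). Let $|O|=k$ and $2^i\ge2k$. There is a greedy-feasible spanning tree $T$ with $w(T)\ge\mathrm{GR}-\lambda\kappa_id$ and $\sigma(T)\le6\kappa_id$.

**Proposition 4.** On the good event, for every assignment with $k$ outcomes, the greedy decoder satisfies
$$\mathrm{GR}-w(\hat F)+\lambda\sigma(\hat F)=O\!\left(d^{3/2}\sqrt{k/\rho}\ \log(2k)\log(d/\beta)\right).$$

For $k=1$ this is $O(d^{3/2}\log(d/\beta)/\sqrt\rho)$, the standard bound for private Kruskal with known roles.

**Optimality.** Combining the upper and lower bounds answers our question.

**Theorem 3.** Let $\rho\le1$, $d\ge C$ and $1\le k\le d$. Algorithm 1 attains both of the following rates.

1. If $n\ge Ck\sqrt{d/\rho}$, then $\ \mathcal E_{\rm sat}(d,k,n,\rho)=\tilde\Theta\big(d^{3/2}\sqrt{k/\rho}\big)$.
2. If $k=O(1)$ and $n\ge C\sqrt{d/\rho}$, then $\ \mathcal E(d,k,n,\rho)=\tilde\Theta\big(\min\{d^2/\sqrt\rho,\ d(nd/\rho)^{1/3}\}\big)$.

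**Complexity and privacy budget discussion.** Openness is a maximum-flow test, so the release takes polynomial time. The greedy decoder is one run of Kruskal's algorithm on the feasible pairs with $\hat w>0$. The exponential decoder tries every way of placing the unlabelled attributes with $P$ or with $O$, deletes the pairs between the two sides, and runs Kruskal's algorithm. With $u$ unlabelled attributes, this takes time $2^u\,\mathrm{poly}(d)$.

Generating data needs no further budget, since the user fits a model on $\hat F$ to the tables $\tilde M_e$. Because $w(\hat F)$ never exceeds its benchmark, Propositions 3 and 4 also bound the total noise $\sigma(\hat F)$ on these tables. For the greedy decoder with one outcome it is $O(d^{3/2}/\sqrt\rho)$, the same order as when MST measures a single tree.

## 5 Related Work

*We know of no earlier analysis of the error of fair tree selection when the roles follow the release.*

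**Fair private data generation.** PreFair [17] is the closest work. PrivCI [8] checks the separation condition at each private Kruskal step, and Golob et al. [10] carry such constraints to other generators. In both, the private tree search takes the roles as input. DECAF [20] removes unfair edges at sampling time, so it can defer the fairness requirement. It assumes a given causal graph and does not address the error of private structure selection.

**Private spanning trees.** Building one tree with the exponential mechanism is due to Pinot [16] and McKenna et al. [14]. Pagh et al. [15] show that $\tilde\Theta(d^{3/2})$ is the optimal error for one tree under approximate DP. Hladík and Tětek [12] and Imola et al. [13] treat pure DP and other neighbor relations.

**Techniques.** Goemans and Vondrák [9] showed that $O(kd)$ edges cover the minimum spanning trees left by all deletions of $k$ vertices. Sorkin et al. [19] made the bound exact and related it to a theorem of Mader. Our graphs $H_i$ are private versions of these covers. Attaching vertices to sampled centers, as in Lemma 1, is familiar from spanners [1]. Our lower bound uses the fingerprinting argument of Dwork et al. [7]. Spreading it over $J$ groups of rows follows the composition idea of Bun, Ullman and Vadhan [3].

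## 6 Extensions and Limitations

**Other scores and roles.** The upper bounds use only that $w$ is nonnegative and has sensitivity 1, so they apply to any such score. Fairness is symmetric in $P$ and $O$, so $k$ may be read as $\min\{|P|,|O|\}$ in Proposition 3 and, for saturated assignments, in Proposition 4.

**What remains open.** With unlabelled attributes and growing $k$, the term $(k-1)W$ leaves a gap between our bounds when $d^2/k^{3/2}\ll n\sqrt\rho\ll d^2$. Our lower bounds use $\Omega(d)$ protected attributes, and the cube-root rate may improve when both $P$ and $O$ are small. The guarantees are worst-case bounds on totals over the tree. An individual marginal can have noise of order $d/\sqrt\rho$, and we have not evaluated downstream accuracy experimentally.

## 7 Conclusion

One private release can give every prediction task its own protected and admissible sets. For saturated assignments this costs a factor of $\tilde\Theta(\sqrt k)$ in error. Competing with the best use of unlabelled attributes costs more, and for a bounded number of outcomes the error grows as the cube root of the number of rows, until it reaches the error of releasing all pairs.

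## A Proofs

### A.1 Proofs for Section 3

*Proof of Proposition 1.*

**A privacy inequality.** Let $Q,Q'$ be the output distributions on two databases at most four steps apart. There is an absolute constant $C_0$ such that every $f$ with $|f|\le B$ satisfies
$$\mathbb E_Qf-\mathbb E_{Q'}f\le C_0\,\varepsilon\Big(\sqrt{\mathbb E_{Q'}f^2}+B/d\Big).\tag{2}$$
For an $\varepsilon^2$-private release, Theorem 1 gives $\chi^2(Q\|Q')\le e^{32\varepsilon^2}-1=O(\varepsilon^2)$, and (2) follows by Cauchy–Schwarz. For $(\varepsilon,\delta)$-DP, group privacy [6] gives parameters $(4\varepsilon,\delta')$ with $\delta'=4e^{3\varepsilon}\delta$. Applying this to the positive and negative parts of $f$ bounds the left side by $(e^{4\varepsilon}-1)\mathbb E_{Q'}|f|+2\delta'B$, which again gives (2).

**Parameters and attributes.** Let $r=\lfloor\sqrt{d/2}/(80C_0\varepsilon)\rfloor$, so $r=\Theta(\sqrt d/\varepsilon)$ for large $d$. Let $J\le d/8$ be a power of two, chosen at the end, and let $(h_{tg})$ be a $J\times J$ Hadamard matrix. Set

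- $L=1$ and $m=100rJ$ for part 1;
- $L=\lfloor d/(8J)\rfloor$ and $m=\lceil200rJ^{3/2}\rceil$ for part 2.

All attributes take values $\pm1$. There is an attribute $o$, and there are $L$ blocks. Block $\ell$ contains $2J$ *hubs* $u^\pm_{\ell,t}$, for $t\in[J]$. There are at most $d/4$ hubs in total. The remaining $q\ge d/2$ attributes are *clients*, divided as evenly as possible among the blocks. In part 2, each block has at most $16J$ clients.

In assignment $t\in[J]$, the clients are protected, the hubs $u^\pm_{\ell,t}$ of all blocks are admissible, and $o$ is an outcome. The other hubs are called *closed*. They are outcomes in part 1 and unlabelled in part 2.

**The database.** We describe a list of rows. The database consists of these rows and their negations, so every column is balanced. We take each $\bar M_e$ to be uniform, with total equal to the number of rows. Then $w(uv)=2|\langle u,v\rangle|$, where the inner product of the two columns is taken over the list. We drop the factor 2.

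The list starts with $9m$ *base rows*.

- In each of $m$ rows, $o$ and signs $\xi_1,\dots,\xi_L$ are independent and uniform. The hubs of block $\ell$ equal $\xi_\ell$. Each client of that block independently equals $\xi_\ell$ with probability $3/4$.
- In each of $4m$ further rows, $o$ and the clients are independent and uniform. Each hub independently equals $o$ with probability $3/4$. Each of these rows is listed twice, the second time with all client signs reversed.

The expected inner products over the base rows are as follows.

| Pair | Expected inner product |
|---|---|
| client and a hub of its block | $m/2$ |
| client and any other attribute | $0$ or $m/4$ |
| hub and $o$ | $4m$ |
| two hubs | $2m$ or $3m$ |

Since $m=\Omega(\sqrt d)$, Hoeffding's inequality and a union bound give base rows for which every inner product is within $m/100$ of its expectation. Fix these rows. By construction, a client $v$ has exactly the same base inner product $B_v$ with every hub of its block.

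The list ends with $rJ\le m/100$ *secret rows*. Draw independent $p_{vg}$ uniformly from $[-1,1]$, for each client $v$ and each $g\in[J]$. Group $g$ has $r$ rows. In each of them $o=1$, $u^\pm_{\ell,t}=\pm h_{tg}$, and client $v$ is an independent sign with mean $p_{vg}$. Let $S_{vg}$ be the sum of column $v$ over group $g$, and put $s_{vt}=\sum_gh_{tg}S_{vg}$.

The secret rows change each inner product by at most $m/100$. Hence, for every choice of these rows:

- **(a)** A client $v$ in block $\ell$ has weight $B_v\pm s_{vt}$ to $u^\pm_{\ell,t}$, for every $t$. Its other pairs have weight at most $B_v$.
- **(b)** At a hub, the pair with $o$ is heavier than every other pair by at least $m/2$.

**Comparing trees.** Let $K=\sum_{\text{hubs }u}w(uo)+\sum_vB_v$. Under assignment $t$, join every hub to $o$, and every client to the better admissible hub of its block. This tree is fair, so
$$\mathrm{OPT}_t\ge K+\sum_v|s_{vt}|.$$

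Extend the decoder's output for assignment $t$ to a fair spanning tree $T_t$ by a fixed rule, and root it at $o$. For a client $v$ in block $\ell$, let $Z_{vt}=\pm1$ if its parent is $u^\pm_{\ell,t}$, and let $Z_{vt}=0$ otherwise. We claim that
$$w(T_t)\le K+\sum_vZ_{vt}s_{vt}+\Gamma ,\tag{3}$$
where $\Gamma=0$ in part 1, and in part 2
$$\Gamma=2\sum_{\ell,t'}\big(\Phi_{\ell t'}-m/2\big)_+,\qquad\Phi_{\ell t'}=\sum_{v\text{ in block }\ell}|s_{vt'}|.$$

To see this, bound the parent edge of each vertex by (a) or (b). The only case not covered by the first two terms of (3) is a client whose parent is a closed hub $u=u^\pm_{\ell,t'}$ of its own block. In part 1, fairness forbids this. In part 2, fairness implies that the parent of $u$ is not $o$. So $u$ loses at least $m/2$, while the clients attached to it gain at most $\Phi_{\ell t'}$ in total. This proves (3).

**Moments.** We have $\mathbb ES_{vg}=0$ and $\mathbb ES_{vg}^2=r(r+2)/3$. Hence $R=(\mathbb Es_{vt}^2)^{1/2}$ satisfies $r\sqrt{J/3}\le R\le r\sqrt J$. Also $\mathbb ES_{vg}^4\le r^2\,\mathbb ES_{vg}^2\le3(\mathbb ES_{vg}^2)^2$, so $\mathbb Es_{vt}^4\le3R^4$ by independence. Hölder's inequality gives
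$$\mathbb E|s_{vt}|\ge R/\sqrt3 .$$

In part 2, $\Phi_{\ell t'}$ has mean at most $16JR$ and variance at most $16JR^2$, while $m/2\ge100JR$. Using $(x-a)_+\le x^2/(4a)$ with $x=\Phi_{\ell t'}-\mathbb E\Phi_{\ell t'}$ and $a=84JR$, we get $\mathbb E(\Phi_{\ell t'}-m/2)_+\le R/21$. There are at most $q$ hubs, so $\mathbb E\Gamma\le qR/20$.

**Fingerprinting.** Put $Y_{vg}=\sum_tZ_{vt}h_{tg}$, and let $Y_g$ be the $g$-th column of $Y$. Then
$$\sum_{v,t}Z_{vt}s_{vt}=\sum_{v,g}Y_{vg}S_{vg},\qquad\sum_g\|Y_g\|_2^2=J\sum_{v,t}Z_{vt}^2\le qJ^2 .$$
The whole matrix $Y$ is a post-processing of one release, so (2) applies to it.

Given the secret rows, $Y$ is independent of $p$, and the mean of $p_{vg}$ is $S_{vg}/(r+2)$ by Laplace's rule of succession. Hence $\mathbb E[Y_{vg}(S_{vg}-rp_{vg})]=\frac2{r+2}\mathbb E[Y_{vg}S_{vg}]$. Writing $x_{g,a}$ for the vector of client values in row $a$ of group $g$, we obtain
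$$\mathbb E\sum_{v,t}Z_{vt}s_{vt}=\frac{r+2}2\sum_{g=1}^J\sum_{a=1}^r\mathbb E\langle Y_g,\,x_{g,a}-p_g\rangle .\tag{4}$$

Fix $g$ and $a$. Resample that row given $p$, and let $Y'$ be the output on the new database. Together with the negated row, this changes the database by at most four steps. Given $p$, the matrix $Y'$ is independent of $x_{g,a}$ and has the same law as $Y$. So $\langle Y'_g,x_{g,a}-p_g\rangle$ has mean 0, second moment at most $\mathbb E\|Y_g\|_2^2$, and absolute value at most $2qJ$.

Apply (2) conditionally on $p$ and all the rows, and average using Jensen's inequality. Since $2qJ/d\le2\sqrt{qJ}$, this gives
$$\mathbb E\langle Y_g,x_{g,a}-p_g\rangle\le C_0\varepsilon\Big(\sqrt{\mathbb E\|Y_g\|_2^2}+2\sqrt{qJ}\Big).$$
By Cauchy–Schwarz, $\sum_g\sqrt{\mathbb E\|Y_g\|_2^2}\le J\sqrt{qJ}$. Substituting into (4) and using $r+2\le3r$,
$$\frac1J\,\mathbb E\sum_{v,t}Z_{vt}s_{vt}\le\frac92C_0\varepsilon r^2\sqrt{qJ}\le8C_0\varepsilon r\sqrt q\,R\le\frac{qR}{10}.$$

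**Choosing $J$.** Averaged over $t$ and over the database, the error is at least
$$qR\Big(\frac1{\sqrt3}-\frac1{10}-\frac1{20}\Big)=\Omega(dr\sqrt J).$$
So some database and some $t$ give at least this expected error. The database has at most $19m$ rows.

For part 1, take the largest power of two $J\le\min\{(k+1)/2,\ d/8\}$. Then $J=\Omega(k)$, there are $2J-1\le k$ outcomes, and $19m\le n$ if $C$ is large enough.

For part 2, take the largest power of two $J\le d/8$ for which $19m\le n$. It exists if $C$ is large enough, and $J=\Omega(\min\{d,(n/r)^{2/3}\})$. Substituting $r=\Theta(\sqrt d/\varepsilon)$ gives both bounds. ∎

### A.2 Proofs for Section 4

*Proof of Proposition 2.* Let $j=2^i$, and suppose that $|H_i|\ge2jd$. By Theorem 2, $H_i$ has a $(j+1)$-connected subgraph. Let $uv$ be the edge of this subgraph that was added last. By Menger's theorem, the subgraph has $j$ internally disjoint paths from $u$ to $v$ other than the edge itself. So $uv$ was not open when it was added, a contradiction.

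Level $i$ thus makes fewer than $2jd$ selections, each $1/(2\kappa_i^2)$-private, for a total of at most $\rho_i$. The candidate sets and the $\sigma_e$ depend only on earlier selections. Since
$$\sum_{uv}(\deg_{H_i}u+\deg_{H_i}v)=2(d-1)|H_i|,$$
step 3 costs $\sum_e\sigma_e^{-2}=2\sum_i\rho_i$. The total is $3\sum_i\rho_i\le\rho$.

There are at most $Id^2/2\le d^3/2$ selections, each among at most $d^2/2$ pairs. By Theorem 1, except with probability $\beta/4$, every pair selected at level $i$ is within $\lambda\kappa_i$ of the heaviest open pair. A pair that stops being open never reopens. So when a pair $e\notin H_i$ first has $j$ disjoint paths, all their edges were selected while $e$ was open. This gives (G1). By the Gaussian tail bound, (G2) fails with probability at most $d^2e^{-\lambda^2/2}\le\beta/2$. ∎

The size bound gives $|H_i|/\rho_i\le2\kappa_i^2$. By the definition of $\sigma_e$, it follows that
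$$\sigma_e\le\sqrt2\,\kappa_i\quad(e\in H_i),\qquad\sigma_{uv}\le2\kappa_i\sqrt{\frac d{\deg_{H_i}u}}\quad(\text{all }uv).\tag{5}$$

*Proof of Lemma 1.* Write $H=H_i$ and $\eta=\lambda\kappa_i$. Root an optimal fair spanning tree $T$ at an outcome. Let $e_u$ be the parent edge of each $u\notin O$. Only the parent edges of the other $k-1$ outcomes are omitted, so
$$\mathrm{OPT}-(k-1)W\le\sum_{u\notin O}w(e_u)\le\mathrm{OPT}.$$
If $e_u\notin H$, then by (G1) $u$ has $j$ distinct neighbors $x$ in $H$ with $w(ux)\ge w(e_u)-\eta$. At least $j-k\ge j/2$ of them lie outside $O$. Call this set $N_u$.

Form a set $X$ by including each vertex outside $O$ independently with probability $\gamma=(2\ln j)/j<1$. Give each $u\notin X\cup O$ at most one outgoing arc:

- If $e_u\in H$ and the parent of $u$ is not in $X$, the arc goes to the parent.
- If $e_u\notin H$ and $N_u$ meets $X$, the arc goes to a vertex of $N_u\cap X$.

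Every arc goes up $T$ or into $X$, and vertices of $X$ have no outgoing arc. So there is no directed cycle, and the arcs form a forest $F\subseteq H$ with exactly one sink in each component.

Outcomes and vertices of $X$ are all sinks. A component containing an outcome therefore contains no vertex of $X$, and so it is a subtree of $T$. Hence $F$ is fair.

A vertex $u\notin O$ fails to receive an arc with probability at most $2\gamma+e^{-\gamma j/2}=(4\ln j+1)/j$. When it receives one, the arc has weight at least $w(e_u)-\eta$. Summing over $u$ shows that $\mathbb E\,w(F)$ is at least the stated bound, so some choice of $X$ attains it. ∎

*Proof of Proposition 3.* The graph $H_I$ is complete, because $2^I>d$. Hence $\sigma_e\le d/\sqrt{\rho_I}$ for every $e$. Applying (1) to an optimal tree gives the bound $3\lambda d^2/\sqrt{\rho_I}=\tilde O(d^2/\sqrt\rho)$.

For any level $j=2^i\ge2k$, apply (1) to the forest of Lemma 1 and use (5). This gives the bound
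$$\frac{4\ln j+1}j\,\mathrm{OPT}+(k-1)W+6\lambda\kappa_id,\qquad\text{where }\kappa_i=\tilde O\big(\sqrt{jd/\rho}\big).$$
Let $j^*=(\rho\,\mathrm{OPT}^2)^{1/3}/d$, so that
$$\mathrm{OPT}/j^*=d\sqrt{j^*d/\rho}=d(\mathrm{OPT}/\rho)^{1/3}.$$
If $j^*\le2d$, take the smallest level $j\ge\max\{2k,j^*\}$, which gives the second term of the minimum. If $j^*>2d$, the minimum equals its first term. ∎

*Proof of Lemma 2.* Write $H=H_i$, $j=2^i$ and $\kappa=\kappa_i$, and let $w'=w+\lambda\kappa\mathbf 1_H$. Call a pair *feasible* unless it joins $O$ to $V\setminus(A\cup O)$. The feasible pairs form a connected graph, since $A\ne\emptyset$. Order them by decreasing $w'$, breaking ties in favor of $H$, and let $T$ be the tree that Kruskal's algorithm builds in this order. Then
$$w(T)\ge w'(T)-\lambda\kappa d\ge\mathrm{GR}-\lambda\kappa d.$$

For a feasible $e\notin H$, every feasible edge on the $j$ paths given by (G1) precedes $e$ in the order. If $e$ has no endpoint in $O$, one of these paths avoids $O$ and so is entirely feasible, which implies $e\notin T$. The edges of $T$ are therefore of three kinds.

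*Edges of $H$.* By (5), they contribute at most $\sqrt2\,\kappa d$ to $\sigma(T)$.

*Edges outside $H$ joining two outcomes.* There are fewer than $k$ of them, and their endpoints have degree at least $j\ge k$ in $H$. By (5), they contribute at most $2\kappa\sqrt{kd}\le2\kappa d$.

*Edges $oa\notin H$ with $o\in O$ and $a\in A$.* Let $\mu_o$ be the number of these at $o$. We claim that $\deg_Ho\ge k\mu_o$.

At least $j-(k-1)\ge k$ of the paths for $oa$ contain no other outcome. Their second vertices form a set $N_a$ of at least $k$ neighbors of $o$ in $H$. Each $x\in N_a$ is joined to $a$ by a path that avoids $O$ and consists of edges preceding $oa$.

Suppose that $oa$ and $oa'$ are two such edges of $T$, that $oa$ precedes $oa'$, and that $x\in N_a\cap N_{a'}$. Then the walk from $o$ to $a$, on to $x$, and on to $a'$ uses only feasible edges preceding $oa'$. This contradicts $oa'\in T$. So the sets $N_a$ are disjoint, which proves the claim.

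By (5) and Cauchy–Schwarz, the edges of this kind contribute at most
$$\sum_{o:\ \mu_o>0}2\kappa\,\mu_o\sqrt{\frac d{k\mu_o}}\ \le\ 2\kappa\sqrt{\frac dk}\,\sqrt{k\sum_o\mu_o}\ \le\ 2\kappa d .$$
The three contributions sum to less than $6\kappa d$. ∎

*Proof of Proposition 4.* Choose $i$ with $2k\le2^i<4k$. Then $\kappa_i=O(\sqrt{kd/\rho}\,\log 2k)$. Applying (1) to the tree of Lemma 2 gives the bound $19\lambda\kappa_id$. ∎

*Proof of Theorem 3.* The lower bounds are Proposition 1 with $\varepsilon=\sqrt\rho$.

For the upper bounds, take $\beta=1/(nd)$. Since $\mathrm{OPT}\le2nd$, failure of the good event adds at most 2 to the expected error. Part 1 then follows from Proposition 4, because $\mathrm{GR}=\mathrm{OPT}$ for saturated assignments.

For part 2, use Proposition 3 with $\mathrm{OPT}\le2nd$ and $W\le2n$. If $\sqrt{d/\rho}\le n\le d^2/\sqrt\rho$, then both $d^{3/2}/\sqrt\rho$ and $n$ are at most $d(nd/\rho)^{1/3}$, which gives the claimed rate. For larger $n$, the claimed rate is $d^2/\sqrt\rho$, the first term in Proposition 3. ∎
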